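# Limits to Speeding Up Planning in Stochastic Gridworlds via Goal-Independent Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider families of stochastic shortest path problems that share one map and differ only in the goal. Hierarchical abstraction aims to store a little information at each state so that a good policy for any goal can be planned in polylogarithmic time. On deterministic planar maps this is possible, with arbitrary polynomially bounded costs and almost no loss of optimality. We prove that it is impossible on stochastic maps, even two-dimensional gridworlds, and even if the policy may be suboptimal by any fixed polynomial factor. If an $n$-state map is stored in tables of $b$ bits per state on average, and planning for a goal produces $t$ bits, then $(t+1)b^2=\Omega(\sqrt{n/\log n})$. Thus any hierarchy with polylogarithmically many levels and options per state needs planning time $\sqrt n$, up to logarithmic factors. We also prove that any representation of the approximate costs among $k$ states can require $\Omega(k^{4/3})$ bits, where near-linear size suffices on deterministic maps.

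## 1 Introduction and Motivation

An agent in a game or a warehouse has to reach many goals in one environment. It is therefore attractive to preprocess the environment once and make each later planning problem cheap. Isaza, Szepesvári, Bulitko, and Greiner (2008) do this for stochastic shortest path (SSP) problems. They cluster the states, connect nearby clusters by a few options, and repeat the construction to obtain a hierarchy. Given a goal, they solve the top level and some small problems around the goal.

Their motivating question is whether abstraction methods from deterministic path planning carry over to stochastic dynamics and arbitrary costs. They observe that $\log n$ levels could bring the planning time down to $O(\log n)$, and caution that solution quality may then be hard to guarantee. This leaves open whether a better choice of clusters and options could provide the guarantee.

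For two-dimensional maps there is good reason to expect so. Thorup (2004) showed that every planar directed graph with polynomially bounded weights admits $(1+\varepsilon)$-optimal routing with polylogarithmic tables and destination labels. One-way passages and very uneven costs cause no difficulty.

We show that stochastic transitions change the answer, whatever clusters and options are used. The reason is geometric. Draw many lines in the plane. Let the agent choose a line through its current position, after which chance moves it along that line with no drift. An agent on or below a line can stay on or below it. An agent slightly above the line cannot be sure of ever reaching it. Each line is thus a sharp boundary between safety and risk, although it is crossed by many others. Tiny bends in the lines can then store far more decisions than small tables can hold.

We make three contributions: (i) a polynomial lower bound on the trade-off between local storage and planning effort for approximately optimal policies in gridworlds; (ii) a superlinear lower bound on the size of any abstraction that approximately preserves costs among a given set of states; and (iii) extensions to congested maps, discounted problems and almost-sure reachability. The results use no complexity assumptions.

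Section 2 gives the model and states the theorems. Section 3 constructs the hard gridworlds, and Section 4 determines how an agent must act in them. Section 5 completes the proofs. Section 6 reviews related work, and Section 7 discusses what remains open.

## 2 Problem Formulation and Theory

A lower bound is strongest when the environments are simple and the planner is unrestricted. The definitions below are chosen accordingly.

**Definition 1** A *gridworld* is a Markov decision process (MDP) whose states are the cells of a rectangular grid. Each cell has a deterministic *move*, with a positive integer cost, to each of its at most four neighbors. A cell may also have up to two *slides*. A slide costs $1$ and takes the agent to one of two specified neighbors, with specified rational probabilities. The gridworld has *magnitude* at most $M$ if all costs and all denominators of probabilities are at most $M$.

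Making a cell $g$ absorbing and cost-free gives an SSP problem. We write $v_g(x)$ for its optimal expected cost from $x$. Policies may be randomized and history dependent.

**Definition 2** A *local scheme* for a class of gridworlds assigns, in each gridworld of the class, a bit string $\tau(x)$ to every state $x$ and a bit string $\omega(g)$ to every goal $g$. We call these the *table* of $x$ and the *plan* for $g$. The scheme has a single, possibly randomized, *controller* for the whole class. The controller chooses each action from the plan, the tables of the states visited so far (including the current one), and its previous actions.

The scheme has *table size* $b\ge1$ if, in every gridworld, the average length of a table is at most $b$. It has *plan size* $t$ if every plan has length at most $t$. It has *suboptimality* $\alpha\ge1$ if the controller's expected cost from $x$ to $g$ is always at most $\alpha v_g(x)$.

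Tables and plans may depend arbitrarily on the entire gridworld. The controller has unlimited memory and computing power.

Option hierarchies are local schemes. Suppose that there are $L$ levels, and that each state of each level lies in the domains of at most $p$ options, each given by a stationary policy and a terminating set. Let $\tau(x)$ name the cluster containing $x$ at each level. For every option defined at that cluster, let it also record the option's name, its choice there, and whether it terminates. This gives $b=O(pL\log(np))$ for a map with $n$ states. The plan is everything computed for the particular goal. In the algorithm of Isaza et al. (2008), this is the top-level policy together with the goal-approach policies. A planner that runs for $\theta$ steps on $O(\log n)$-bit words has $t=O(\theta\log n)$.

For gridworlds without slides, the routing scheme of Thorup (2004) is a local scheme with suboptimality $1+\varepsilon$, with both $b$ and $t$ polynomial in $\log(nM)$ and $1/\varepsilon$. Our main result shows that slides rule this out.

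**Theorem 1** There is an absolute constant $c>0$ such that the following holds for all $n\ge2$ and $\alpha\ge1$. Every local scheme with suboptimality $\alpha$ for the gridworlds with at most $n$ cells and magnitude at most $(\alpha n)^{26}$ satisfies
$$(t+1)\,b^2\;\ge\;c\sqrt{n/\log n}.$$

Take $\alpha$ to be any fixed polynomial in $n$, so that every number in the gridworld has $O(\log n)$ bits. For hierarchies with polylogarithmically many levels, the theorem has two consequences, up to logarithmic factors:

- With polylogarithmically many options per state, planning takes time at least $\sqrt n$.
- Polylogarithmic planning time requires $p\ge n^{1/4}$.

The next result drops locality altogether. It concerns the total size of an abstraction that retains $k$ of the states.

**Definition 3** An *$\alpha$-summary* of a gridworld with designated cells $x_1,\dots,x_k$ is a bit string from which a fixed decoder computes, for all $i$ and $j$, a number between $v_{x_j}(x_i)$ and $\alpha v_{x_j}(x_i)$.

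**Theorem 2** For every $\alpha\ge1$, every sufficiently large $k$ and every decoder, some gridworld with $k$ designated cells has no $\alpha$-summary shorter than $c'k^{4/3}$ bits, where $c'>0$ is an absolute constant. This gridworld has $O(k^2\log k)$ cells and magnitude $(\alpha k)^{O(1)}$.

In particular, an abstract MDP whose numbers have $O(\log(\alpha k))$ bits needs $\Omega(k^{4/3}/\log(\alpha k))$ transitions to preserve these costs within a factor $\alpha$. This holds even if it is stochastic and has auxiliary states. Without slides, Thorup's distance labels give a $(1+\varepsilon)$-summary of size $k$ times a polylogarithmic factor.

Polynomial savings over storing a full policy are always available.

**Proposition 1** For every integer $B\ge1$, the gridworlds with at most $n$ cells and magnitude at most $M$ have a local scheme with suboptimality $1+1/n$, table size $O(B^2\log(nM))$ and plan size $O((1+n/B)\log(nM))$.

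For the gridworlds of Theorem 1, with $\alpha\ge 2$ polynomially bounded, the smallest achievable $\max(b,t)$ therefore lies between $n^{1/6}$ and $n^{2/3}$, up to logarithmic factors.

## 3 Constructing the Gridworlds

The construction has four steps: (1) *Bend* stores information in a family of almost straight curves; (2) *Schedule* arranges their crossings into few rounds; (3) *Embed* draws them in a grid; and (4) *Connect* adds start cells and goals.

Fix an odd integer $m\ge3$ and integers $N\ge1$ and $\Gamma\ge2$. The number $\Gamma$ will be the factor lost by a wrong decision. Put
$$T=N+1,\qquad K=2m^2N,\qquad P=mN^2,\qquad \delta=\frac1{10^4m^3T^3}.$$
We also use a number $\sigma>0$ such that $\delta/\sigma$ is an integer and $\sigma\le\delta/(2m^3)$. Its value is fixed at the end of the section and does not affect the size of the grid.

**Step 1:** *Bend.* A *line* is a pair $\ell=(a,\beta)$ of integers with $1\le a\le m$ and $1\le\beta\le2mN$. It represents $z=au+\beta$ in the $(u,z)$ plane. A *site* is an integer point $(i,j)$ with $1\le i\le N$ and $mN<j\le2mN$. There are $K$ lines and $P$ sites. Each site lies on exactly $m$ lines, one of each slope.

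A *pattern* declares, at each site, $(m-1)/2$ of its lines *low* and the others *high*. The number of patterns is
$$\binom m{(m-1)/2}^{P}\ge2^{mP/2}.\tag{1}$$

Fix a pattern. For $i=0,\dots,T$, let $w_\ell(i)=1$ if $\ell$ is high at a site with abscissa $i$, let $w_\ell(i)=-1$ if it is low at such a site, and let $w_\ell(i)=0$ otherwise. Extend $w_\ell$ to $[i,i+1]$ as follows. It equals $w_\ell(i)$ up to $i+\frac1{4m}$ and equals $w_\ell(i+1)$ from $i+\frac1{2m}$ on. In between, it follows a rescaled copy of the cubic $3s^2-2s^3$, $0\le s\le1$.

The function $w_\ell$ is continuously differentiable, and
$$|w_\ell|\le1,\qquad|w_\ell'|\le12m,\qquad|w_\ell''|\le192m^2,\tag{2}$$
where the second derivative exists except at finitely many points. Within distance $\frac1{4m}$ of any fraction in $[0,T]$ with denominator less than $m$, the function is constant and integer valued.

The *curve* $\ell$ is the graph of
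$$f_\ell(u)=au+\beta+\delta w_\ell(u)+\sigma a^2,\qquad0\le u\le T.$$
It stays within $2\delta$ of its line, and $0\le f_\ell\le3mT$.

**Lemma 1** The curves have the following properties.

(a) Curves with equal slopes are disjoint. Curves with different slopes meet at most once. If they meet, they cross, at an abscissa within $4\delta$ of the abscissa $r$ where their lines meet. The number $r$ is a fraction in $[0,T]$ with denominator less than $m$.

(b) No three curves share a point, and no crossing has an integer abscissa. Any two distinct numbers among the integers and the crossing abscissae differ by at least $\sigma/m^2$.

(c) At abscissa $i$, the curves of a site $(i,j)$ are consecutive in the vertical order. Each high curve is at least $\delta$ above each low curve. The number of curves below all of them is a multiple of $m$.

*Proof.* (a) Distinct parallel lines are at vertical distance at least $1$. For different slopes, (2) gives $|f_\ell'-f_{\ell'}'|\ge1-24m\delta\ge1/2$, so the difference is strictly monotone. Where the curves meet, the lines differ by at most $4\delta$, so the abscissa is within $4\delta$ of $r$. A fraction with denominator less than $m$ that lies outside $[0,T]$ is more than $4\delta$ away from that interval.

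(b) By (a), the values $w,w'$ of $w_\ell,w_{\ell'}$ at a crossing are integers. Its abscissa is
$$-\frac{\beta-\beta'+\delta(w-w')}{a-a'}-\sigma(a+a').\tag{3}$$
Recall that $1/\delta$ is an integer. If curves with slopes $a,a',a''$ shared a point, subtracting two instances of (3) would make $\sigma(a'-a'')$ an integer multiple of $\delta/((a-a')(a-a''))$. This is impossible, because $0<\sigma|a'-a''|<\delta/m^2$.

Similarly, if (3) were an integer, then $\sigma(a+a')$ would be an integer multiple of $\delta/(a-a')$, although $0<\sigma(a+a')<\delta/m$. Finally, every integer and every number (3) is an integer multiple of $\sigma/d$ for some positive integer $d<m$. This gives the separation.

(c) The curves of the site have heights $j\pm\delta+\sigma a^2$, and all other curves are at distance at least $1-2\delta$ from $j$. The number of curves below the site's curves is
$$\sum_{a=1}^m(j-ai-1)=m\Big(j-1-i\,\frac{m+1}2\Big).$$
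This is a multiple of $m$ because $m$ is odd. ∎

**Step 2:** *Schedule.* As $u$ increases, each crossing swaps two neighbors in the vertical order. A *round* is a possibly empty set of disjoint swaps of neighbors. Let $D=\lceil2m^2(1+\ln m)\rceil$.

**Lemma 2** The crossings between abscissae $i$ and $i+1$ can be performed in $D$ rounds, in such a way that every curve meets its crossings in order of increasing abscissa.

*Proof.* By Lemma 1(a), the crossings lie in the windows $|u-r|\le4\delta$, where $r\in[i,i+1]$ is a fraction with reduced denominator $q<m$. These windows are disjoint. We process their intersections with $[i,i+1]$ from left to right.

In the window of $r$, group the curves by the height of their lines at $r$. These heights are multiples of $1/q$, and throughout the window each curve stays within $4m\delta+2\delta$ of its group's height. Each group therefore occupies a fixed set of consecutive positions in the vertical order.

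The slopes in a group are distinct and congruent modulo $q$. A group thus has at most $\lceil m/q\rceil$ curves and at most $(m/q)^2$ crossings. Perform its crossings one per round in order of abscissa, treating all groups in parallel. Crossings with equal abscissae involve disjoint pairs by Lemma 1(b), so their order does not matter.

At most $2q$ fractions in $[i,i+1]$ have reduced denominator $q$. The number of rounds is at most $\sum_{q<m}2q(m/q)^2\le D$. ∎

**Step 3:** *Embed.* We write cells as (column, row), with rows increasing upward. There are $K$ horizontal *tracks*, in rows $1=y_1<\dots<y_K$. The gap $y_{\nu+1}-y_\nu$ is $m+3$ if $\nu\equiv(m-1)/2\pmod m$, and is $2$ otherwise.

Each curve becomes a path of cells, called its *lane*. The lane runs on track $\nu$ while the curve is the $\nu$th lowest in the schedule. Column $0$ holds the *left ends* of the lanes. For $i=1,\dots,T$ in turn, we then use three columns for each of the $D$ rounds between abscissae $i-1$ and $i$. If $i\le N$, these are followed by $3D$ columns in which all lanes run straight. We call these columns the $i$th *stretch*. A last column, numbered $X$, holds the *right ends*.

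A swap of the tracks in rows $y<y'$, in columns $e,e+1,e+2$, is drawn by joining the following cells with straight segments:
$$\begin{aligned}\text{rising lane: }&(e,y),\ (e+1,y),\ (e+1,y'),\ (e+2,y');\\ \text{falling lane: }&(e,y'),\ (e,y+1),\ (e+2,y+1),\ (e+2,y).\end{aligned}$$
These paths share only the cell $(e+1,y+1)$, which represents the crossing. Lanes share no other cells.

We give every lane cell an abscissa. The two ends get $0$ and $T$, a crossing cell gets the abscissa of its crossing, and the lane's first cell in the $i$th stretch gets $i$. Between consecutive cells of these kinds, we space the abscissae equally. By Lemmas 1(b) and 2, they increase strictly along the lane. The *position* of a cell of lane $\ell$ with abscissa $u$ is $(u,f_\ell(u))$. A crossing cell gets the same position from both of its lanes.

Every lane cell other than an end has one slide for each lane through it. Let $u^-<u<u^+$ be the abscissae of the preceding cell, the cell itself and the following cell on that lane. The slide goes to the preceding cell with probability $(u^+-u)/(u^+-u^-)$, and otherwise to the following cell. The change of abscissa has mean zero and variance $(u-u^-)(u^+-u)$.

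**Step 4:** *Connect.* Each move will cost $1$, $C$ or $W$, where $1<C\le W$. Moves of cost $1$ are *cheap* and moves of cost $W$ are *expensive*. Every move not specified below is expensive.

*Rooms.* Consider a site $(i,j)$. By Lemma 1(c), in the $i$th stretch its highest low lane and its lowest high lane are on neighboring tracks with gap $m+3$. The $m+2$ rows and $3D$ columns between them form the site's *room* (Figure 1). The cells of these two lanes with abscissa $i$ are the *lower door* and the *upper door*.

```
    O-----------    lowest high lane (O = upper door)
    ^ < < < < <
    ^ x v ^ x v
    ^ x v ^ x v
    ^ x v ^ x v
    v < < < < <
    O-----------    highest low lane (O = lower door)
```

Figure 1: The first six columns of a room for $m=3$. Arrows are cheap moves. From a start cell x, moving left costs $1$ and moving right costs $C$.

In the room's top row, cheap moves lead left and then up into the upper door. In its bottom row, they lead left and then down into the lower door. In the other $m$ rows, the columns come in triples. Cells in the first column of a triple have a cheap move up, and those in the third have a cheap move down. Cells in the middle column are *start cells*. At a start cell, moving left is cheap and moving right costs $C$. Each room has $mD$ start cells.

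*Goals.* The *goal square* consists of the cells $(-\lambda,-\rho)$ with $1\le\lambda,\rho\le K$. Within it, moves left and down are cheap. For each track $\nu$ we add two one-way roads of cheap moves, with the following corners:
$$(0,y_\nu)\to(-\nu,y_\nu)\to(-\nu,-1),$$
$$(X,y_\nu)\to(X+\nu,y_\nu)\to(X+\nu,-\nu)\to(-1,-\nu).$$
Outside the goal square these roads are pairwise disjoint, and they meet the lanes only at their starting cells. Cheap moves lead from the left end on track $\nu$ to $(-\lambda,-\rho)$ exactly when $\nu\le\lambda$. They lead there from the right end on track $\nu$ exactly when $\nu\le\rho$.

For a line $g$, let $\lambda_g$ and $\rho_g$ be the tracks of its left and right ends. Its *goal* is the cell $(-\lambda_g,-\rho_g)$, which we also denote by $g$. We have obtained the following property.

> **(G)** Cheap moves lead from an end to the goal $g$ if and only if the position of that end is on or below the curve $g$.

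*Size and magnitude.* The gridworld has columns $-K,\dots,X+K$ and rows $-K,\dots,y_K$. Its number of cells, $n$, depends only on $m$ and $N$. Both sides have length at least $2K$. The height is at most $5K$, and the width is at most $12DN$ because $K\le DN$. Hence
$$36m^2T^2\le4m^4T^2\le n\le60DNK=120\,P\,mD=O(m^4N^2\log m).\tag{4}$$
In particular, at least one cell in $120$ is a start cell. We now set
$$\sigma=\frac{\delta^2}{\Gamma n^3},\qquad U=\frac{n^3}{\sigma^2},\qquad C=\Gamma U,\qquad W=\frac{\Gamma nC}{\delta^2}.$$
This $\sigma$ meets the earlier requirements, $C$ and $W$ are integers, and $n^2\sigma W=C$.

By (4), $1/\delta\le n^{5/2}$, so $W=\Gamma^4n^{10}/\delta^6\le\Gamma^4n^{25}$. The two gaps that define a slide are at most $1$, and both are integer multiples of $\sigma/Q$ for some positive integer $Q\le m^4n^2$. Its probabilities therefore have denominators at most $2m^4n^2/\sigma\le\Gamma n^{11}$. Thus the magnitude is at most $\Gamma^4n^{25}$.

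## 4 Planning in the Gridworlds

If the curves were straight, the agent's height above a curve would be a martingale under every choice of slides. The bends introduce a drift, which can exceed the small initial height that we need to detect. We therefore replace the height by a function that is convex along every bent curve.

Write $s_+=\max(s,0)$. For a line $g=(a_g,\beta_g)$, define
$$\Phi_g(u,z)=\big(z-f_g(u)\big)_+^2+\Big(z-a_gu-\beta_g-\frac12+\frac{u^2}{4T^2}\Big)_+.$$
The second term is needed for the curves parallel to $g$.

**Lemma 3** The function $\Phi_g$ vanishes on and below the curve $g$. For every line $\ell$, the function $u\mapsto\Phi_g(u,f_\ell(u))$ is convex on $[0,T]$ and is at most $10m^2T^2$.

*Proof.* If $z\le f_g(u)$, the argument of the second term is at most $2\delta-1/4<0$. This proves the first claim. The upper bound follows from $0\le f_\ell,f_g\le3mT$.

Along the curve $\ell$ we have $\Phi_g=h_+^2+\bar h_+$, where
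$$h=f_\ell-f_g,\qquad\bar h(u)=f_\ell(u)-a_gu-\beta_g-\frac12+\frac{u^2}{4T^2}.$$
Both functions are continuously differentiable and piecewise polynomial. By (2) and the choice of $\delta$,
$$|2hh''|\le2\cdot3mT\cdot384m^2\delta\le\frac1{4T^2},\qquad\bar h''\ge\frac1{2T^2}-192m^2\delta\ge\frac1{4T^2}.$$
In particular, $\bar h_+$ is convex. There are three cases.

If the slopes of $\ell$ and $g$ differ, then $|h'|\ge1/2$. The function $h_+^2$ is continuously differentiable. Its second derivative is zero where $h<0$, and is $2(h')^2+2hh''\ge0$ where $h>0$. So both terms are convex.

If the slopes agree and $\beta_\ell\le\beta_g$, then $\ell$ is on or below $g$ throughout, and the function is zero.

If the slopes agree and $\beta_\ell>\beta_g$, then $h$ and $\bar h$ are positive throughout. The second derivative of $h^2+\bar h$ is at least $2hh''+\bar h''\ge0$. ∎

We say that a run *fails* if it makes an expensive move before reaching the goal, or never reaches the goal. A failing run costs at least $W$.

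**Lemma 4** Let $x$ be a start cell in the room of a site, and let $g$ be low at that site. Every policy for goal $g$ that begins at $x$ by moving left fails with probability at least $\delta^2/(10m^2T^2)$.

*Proof.* Until it makes an expensive move, the agent is confined to the following course. It follows cheap moves to the upper door. It then uses slides for as long as it has not reached an end. From an end it follows cheap moves, which never lead back to a lane.

Let $Y_s$ be the value of $\Phi_g$ at the position of the last lane cell visited by step $s$. Before any lane cell is visited, use the position of the upper door. Keep $Y_s$ unchanged from the moment an expensive move is chosen.

Only slides change $Y_s$. A slide stays on one curve and preserves the mean of the abscissa. By Lemma 3 and Jensen's inequality, $Y_s$ is a submartingale with values in $[0,10m^2T^2]$. It therefore converges almost surely and in mean to a limit $Y_\infty$.

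The upper door lies on a high curve, so $Y_0\ge\delta^2$ by Lemma 1(c). A run that does not fail leaves the lanes through an end on or below the curve $g$, by (G). For such a run $Y_\infty=0$. Hence
$$\delta^2\le Y_0\le\mathbb E[Y_\infty]\le10m^2T^2\,\mathbb P(\text{failure}).\qquad∎$$

We can now show that the first action of any good policy reveals the pattern.

**Lemma 5** Let $x$ be a start cell in the room of a site $(i,j)$, and let $g$ be a line through that site.

(a) If $g$ is high, then $v_g(x)\le U$. Every policy that begins with an action other than moving left has expected cost at least $\Gamma U$.

(b) If $g$ is low, then $C\le v_g(x)\le3C$. Every policy that begins by moving left has expected cost at least $3\Gamma C$.

*Proof.* Consider the following strategy from a door. Slide along the door's lane until reaching either a cell of lane $g$ or an end. After reaching lane $g$, slide along that lane until reaching an end.

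Under this strategy the abscissa is a martingale in $[0,T]$. By Lemma 1(b), consecutive cells of a lane differ in abscissa by at least $\sigma/(m^2n)$. Each slide therefore has conditional variance at least $\sigma^2/(m^4n^2)$. The expected sum of these variances is at most $T^2$, so the expected number of slides is at most
$$m^4T^2n^2/\sigma^2\le U/4,$$
by (4). The cheap moves before and after the slides number at most $n$. Slides and cheap moves together thus have expected cost at most $U$.

(a) Move left, go to the upper door and use the strategy. This door is on the lowest high curve, so it is on or below the curve $g$. The agent cannot pass above that curve without first visiting a cell of lane $g$, and from then on it stays on that lane. It therefore reaches an end on or below the curve $g$. By (G), cheap moves take it to the goal, so $v_g(x)\le U$. Every other first action costs at least $C=\Gamma U$.

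(b) Move right, go to the lower door and use the strategy. Let $\ell$ be the lane of this door. If $\ell=g$, the expected cost is at most $C+U$.

Otherwise $a_\ell>a_g$, because $\ell$ is the highest low curve. For $|u-i|\le\frac1{4m}$,
$$f_\ell(u)-f_g(u)=(a_\ell-a_g)\big(u-i+\sigma(a_\ell+a_g)\big).$$
So the curves cross at distance at most $2m\sigma$ to the left of the door, while the right end is at distance $T-i\ge1$. By optional stopping, the agent reaches that end before the crossing with probability at most $2m\sigma\le n\sigma$. In that event it walks to the goal in at most $n$ moves, at cost at most $nW$. Otherwise it reaches lane $g$ and finishes cheaply. Thus
$$v_g(x)\le C+U+n^2\sigma W\le3C.$$

By Lemma 4 and (4), a policy that begins by moving left has expected cost at least
$$\frac{W\delta^2}{10m^2T^2}=\frac{\Gamma Cn}{10m^2T^2}\ge3\Gamma C.$$
All other first actions cost at least $C$, so $v_g(x)\ge C$. ∎

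## 5 Proofs of the Main Results

### 5.1 Trade-off Between Tables and Plans

*Proof of Theorem 1.* Let $\Gamma=\lceil3\alpha\rceil$, and let $m$ be the least odd integer with $m\ge1000b$. By (4), the construction has at most $c_0m^4N^2\log m$ cells for an absolute constant $c_0\ge1$. Put
$$N=\Big\lfloor\sqrt{n/(c_0m^4\log m)}\Big\rfloor.$$
If $N=0$, then $b^2=\Omega(\sqrt{n/\log n})$ and we are done.

Otherwise, every pattern gives a gridworld with $n'\le n$ cells. Since $\Gamma\le4\alpha$ and $n'\ge256$, its magnitude is at most $\Gamma^4(n')^{25}\le(\alpha n)^{26}$. The scheme must therefore handle all of these gridworlds.

Let $x$ be a start cell, and let $g$ be a line through its site. The probability that the controller begins by moving left is a function of $\tau(x)$ and $\omega(g)$ alone. By Lemma 5, it is at least $1-\alpha/\Gamma\ge2/3$ if $g$ is high, and at most $\alpha/\Gamma\le1/3$ if $g$ is low. The pattern is consequently determined by the $K$ plans together with the table of any one start cell in each room.

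Choose a start cell with a shortest table in each room. The rooms are disjoint and have $mD$ start cells each. By (4), the chosen tables have total length at most $n'b/(mD)\le120Pb$.

List these tables and the plans in a fixed order of sites and lines, writing each string $s$ as $1^{|s|}0s$. This is a prefix-free encoding of the patterns, of length at most
$$240Pb+P+(2t+1)K\le mP/4+(2t+1)K.$$
By (1), this bound must be at least $mP/2$. Hence
$$2t+1\ge\frac{mP}{4K}=\frac N8.$$
Since $N\ge1$, $m=O(b)$ and $m\le n$, this gives $(t+1)b^2=\Omega(\sqrt{n/\log n})$. ∎

### 5.2 Size of Abstractions

*Proof of Theorem 2.* Let $m$ be the largest odd integer with $3m^3\le k$, and take $N=m$ and $\Gamma=\lceil3\alpha\rceil$. Designate one fixed start cell in each of the $m^3$ rooms, and the goals of all $2m^3$ lines. Add arbitrary fixed cells to reach $k$. The gridworld has $O(m^6\log m)=O(k^2\log k)$ cells and magnitude $(\alpha k)^{O(1)}$.

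Consider a designated start cell $x$ and a line $g$ through its site. By Lemma 5, the decoder's estimate of $v_g(x)$ is at most $\alpha U<C$ if $g$ is high, and at least $C$ if $g$ is low. Different patterns therefore need different summaries. By (1) there are at least $2^{m^4/2}$ patterns, so one of them needs $\Omega(m^4)=\Omega(k^{4/3})$ bits. ∎

### 5.3 The Upper Bound

*Proof of Proposition 1.* Cut the grid after every $B$ rows and every $B$ columns. A cell's table contains the dimensions of the grid, the cell's coordinates and a description of its block. At most $4n/B$ cells have a neighbor in another block. The plan for $g$ contains the coordinates of $g$ and the values $v_g$ at those cells, rounded to within $\eta=1/(4n)$. Since $v_g\le nM$, the sizes are as claimed.

At a state $x$, the controller solves the SSP problem that stops at $g$ or on leaving the current block. On leaving, it charges the rounded value of the cell entered. With unrounded values the solution would be $v_g$, so the computed solution is within $\eta$ of $v_g$.

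The controller takes an optimal action of this local problem. If that action has cost $\kappa\ge1$ and random successor $x'$, then
$$\kappa+\mathbb E[v_g(x')]\le v_g(x)+2\eta\le v_g(x)+2\eta\kappa.$$
Summing along the run shows that the expected total cost is at most $1/(1-2\eta)\le1+1/n$ times the optimum. ∎

### 5.4 Other Models and Objectives

**Corollary 1** The bound $(t+1)b^2=\Omega(\sqrt{n/\log n})$ also holds in each of the following settings.

(a) *Cost estimates.* A decoder must estimate $v_g(x)$ within a factor $\alpha$, in the sense of Definition 3, from $\tau(x)$ and $\omega(g)$.

(b) *Congested maps.* All actions cost $1$, and a move of former cost $\kappa$ succeeds with probability $1/\kappa$ and otherwise leaves the agent in place.

(c) *Discounted costs.* Costs are discounted by a factor $\gamma\ge1-(\alpha n)^{-26}$.

(d) *Almost-sure reachability.* Moves may be absent, and a decoder must determine from $\tau(x)$ and $\omega(g)$ whether some policy reaches $g$ from $x$ with probability one.

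*Proof.* In each case we show that $\tau(x)$ and $\omega(g)$ determine whether $g$ is high or low at the site of $x$. The count in Section 5.1 then applies.

(a) Compare the estimate with $C$, as in Section 5.2.

(b) Charging $\kappa$ for a successful attempt and nothing for an unsuccessful one has the same expectation as charging $1$ for every attempt. Deleting the unsuccessful attempts thus gives a policy for the original gridworld with the same expected cost. Conversely, any original move can be repeated until it succeeds. The distribution of the first successful action depends only on $\tau(x)$ and $\omega(g)$, so Lemma 5 applies to that action.

(c) Discounting does not increase the upper bounds in Lemma 5, and does not affect the cost of the first action. We have $1/(1-\gamma)\ge W$, so a run that never reaches the goal costs at least $W$. A run that makes an expensive move after $s$ steps costs at least $(1-\gamma^s)/(1-\gamma)+\gamma^sW\ge W$. Lemma 5 therefore remains valid.

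(d) Delete all moves of cost greater than $1$, and make cells without actions absorbing. If $g$ is high, the strategy of Lemma 5(a) still reaches it with probability one. If $g$ is low, the agent must begin by moving left, and Lemma 4 shows that no policy reaches $g$ with probability one. ∎

## 6 Related Work

Our question comes from Isaza et al. (2008), who build on the options of Sutton, Precup, and Singh (1999). Their analysis bounds the loss of a given abstraction in terms of how well it matches the ground MDP. It does not say whether a small abstraction with small loss exists. Hauskrecht, Meuleau, Kaelbling, Dean, and Boutilier (1998) plan over the boundary states of regions, and Proposition 1 is a direct use of their idea. Later hierarchical methods include those of Barry, Kaelbling, and Lozano-Pérez (2011) and Steccanella, Evans, Esterhuysen, and Jonsson (2026). Chatterjee, Dvořák, Henzinger, and Svozil (2018) prove conditional running-time lower bounds for planning on general graphs, MDPs and games. We know of no earlier polynomial lower bound on tables and plans for approximate planning in planar MDPs.

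The closest positive result is that of Thorup (2004), which gives polylogarithmic labels for both reachability and approximate distances in planar directed graphs. Corollary 1 shows that neither part extends to MDPs with a planar state-transition graph. Gavoille, Peleg, Pérennes, and Raz (2004) prove polynomial lower bounds for *exact* distance labels in planar graphs, and our final counting step is the standard one used there. Their bounds disappear when any fixed relative error is allowed. Ours persist under polynomial error, and they apply to the actions taken.

The combinatorial source of our patterns is due to Fox, Pach, and Suk (2024, Theorem 2.1). They bend the lines of a lattice configuration above or below each incident point, and so obtain $2^{\Omega(k^{4/3})}$ intersection graphs of $k$ pseudo-segments. The exponent in Theorem 2 comes from this count. Drawing such curves on parallel tracks is the wiring diagram of Goodman (1980). The connection between convexity and a driftless motion with a controlled direction is known from the control interpretation of the convex envelope (Oberman, 2007). What we add is a way to make these patterns govern decisions in a gridworld, where the agent may change lanes at every crossing. Lemma 3 shows that changing lanes cannot remove the risk, and the two doors turn that risk into a forced choice of action.

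## 7 Discussion and Future Directions

We have not determined the exact trade-off. With polylogarithmic tables, the necessary plan size lies between roughly $\sqrt n$ and $n$. In our construction each pair of curves crosses at most once, so $K$ goals account for only $O(K^2)$ stored bits. A stronger lower bound would seem to need goals that interact many times.

Theorem 1 covers methods that compute one plan per goal and then consult information attached to the visited states and their clusters. It does not cover a controller that searches a global data structure, using the state and the goal together. This distinction already matters for exact distances in deterministic planar graphs, where labels must be large but almost optimal global oracles exist (Mozes & Prigan, 2026). Theorem 2 applies to all representations, but measures size in terms of the designated states. Whether stochastic gridworlds have near-linear global oracles with fast queries remains open.

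Our results concern the worst case, and are consistent with the good performance that Isaza et al. (2008) report. The hard start–goal pairs are a small fraction of all pairs. They can make the arithmetic mean of the suboptimalities as large as any fixed polynomial, since that mean is at least $1/n^2$ times the maximum. They need not have much effect on the geometric mean used in those experiments.

Finally, the construction points to assumptions under which positive results may hold. It uses cells with two slides that cross, which the usual model of slipping uniformly to a neighbor does not provide. It also uses very asymmetric costs: returning from a goal to a start cell is expensive. We do not know whether polylogarithmic schemes exist for uniform slipping with arbitrary costs, or for all gridworlds when the loss is measured against the cost of a round trip.

## 8 Conclusions

On deterministic planar maps, small goal-independent tables and short plans support nearly optimal navigation. We have shown that this guarantee does not extend to stochastic gridworlds, for any choice of clusters and options and any polynomial tolerance for suboptimality. Either the tables or the plans must be polynomially large, and even a summary of approximate costs can require superlinear size. A general guarantee for compact hierarchical planning therefore needs assumptions on the dynamics or the costs, beyond the two-dimensional structure of the map.
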